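# Positive spanning sets with nearly maximal cosine measure

Claude

*Autonomous unpublished manuscript*

**Abstract** The maximal cosine measure of a positive basis of $\mathbb R^n$ is known for the sizes $n+1$ and $2n$. This paper treats arbitrary positive spanning sets $D$ of every size $n+k$ with $1\le k\le n$. Let $r$ be the remainder of $n$ modulo $k$, and let $M=(n+k)/k$. It is shown that
$$\operatorname{cm}(D)^{-2}\ \ge\ \frac{n^2}{k}+M^{-C}\,\frac{r(k-r)}{k},$$
where $C$ is an absolute constant. The conjectured optimum is the same expression without the factor $M^{-C}$. Thus the second term is determined up to a constant factor whenever $n/k$ is bounded. It is also shown that the normalized vectors of $D$ have total squared distance at most $M^C(\operatorname{cm}(D)^{-2}-n^2/k)$ from an orthogonal union of regular simplices. For $2n$ vectors this gives stability of the cross-polytope with a constant independent of the dimension, and the estimate is sharp up to that constant.

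**Keywords** Positive basis · Positive spanning set · Cosine measure · Sphere covering · Stability

## 1 Introduction

Positive bases go back to Davis [7], who showed that in $\mathbb R^n$ they have between $n+1$ and $2n$ elements. They serve as search directions in derivative-free optimization, where convergence estimates improve as the cosine measure grows [5, 8]. Maximizing the cosine measure of a given number of vectors is equivalent to covering the sphere by that number of equal caps of least radius [8]. The problem is open for most sizes [9].

Nævdal [12] proved that the cosine measure is at most $1/n$ for positive bases of size $n+1$, and at most $1/\sqrt n$ for positive bases of size $2n$. He also characterized equality, and asked about intermediate sizes and about general positive spanning sets. For arbitrary sets of $2n$ vectors, the bound $1/\sqrt n$ was known for $n\le 4$ (see [6]); for antipodal sets see also [2]. Ivanov [11] recently proved it in every dimension, with equality only for the regular cross-polytope.

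For size $n+k$ with $1\le k\le n$ there is a natural candidate. Write $n=m_1+\dots+m_k$ with integers $m_j$ that differ by at most one. Let $W_{n,k}$ consist of the vertices of $k$ regular simplices of dimensions $m_1,\dots,m_k$, inscribed in the unit spheres of mutually orthogonal subspaces. This is a positive basis. If $r$ is the remainder of $n$ modulo $k$, then
$$\operatorname{cm}(W_{n,k})^{-2}=\sum_j m_j^2=\frac{n^2}{k}+\frac{r(k-r)}{k}. \tag{1}$$
Böröczky and Wintsche [3] conjectured that $W_{n,k}$ is optimal, and proved this for $k=2$. Hare, Jarry-Bolduc and Planiden [10] proved optimality within a structured class of positive bases. For general $k$, the results of [11] give the lower bounds $n+\frac\pi4(n-k)$ and $(n+k)\ln^2(1+n/k)$ for $\operatorname{cm}(D)^{-2}$. For $k\le n$, both are at most $n^2/k$.

The inequality $\operatorname{cm}(D)^{-2}\ge n^2/k$ is the starting point here (Lemma 2). The subject of the paper is the excess over this value, and there are two results. Theorem 1 recovers the second term of (1), which comes from the integrality of the $m_j$, up to a fixed power of $k/(n+k)$. Theorem 2 shows that the excess controls the squared distance from $D$ to a copy of $W_{n,k}$, with a loss of the same kind. It is a quantitative form of the equality statements in [11, 12], valid for all the sizes from $n+1$ to $2n$. Neither estimate deteriorates with the dimension when $n/k$ is bounded. The exact conjecture is not settled here.

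To fix the terminology, a family $D$ of nonzero vectors $v_1,\dots,v_N\in\mathbb R^n$ is a *positive spanning set* if every vector is a nonnegative combination of them. It is a *positive basis* if no proper subfamily has this property. Its *cosine measure* is
$$\operatorname{cm}(D)=\min_{\|u\|=1}\ \max_i\ \frac{u^Tv_i}{\|v_i\|}.$$
We always normalize so that $\|v_i\|=1$, and repeated vectors are allowed. Then $1/\operatorname{cm}(D)$ is the largest norm of a point of the polytope
$$X=\{x: v_i^Tx\le 1\text{ for all }i\}.$$
For $W_{n,k}$ this polytope is a product of regular simplices with inradius $1$ and circumradii $m_j$, which gives (1).

Section 2 introduces a random vertex of $X$ and derives from it the structure of nearly optimal sets. The theorems are proved in Section 3, and Section 4 discusses what remains open.

## 2 Some background and lemmas about random vertices

Following Ivanov [11], we triangulate the boundary of the convex hull of the vectors and average $\|x\|^2$ over the vertices of $X$. He weights each vertex by the Gaussian measure of its normal cone. We use an exponential density instead. The resulting weights are cone volumes, which are the Wachspress coordinates of the origin [14]. Describing a positive basis through its linear dependencies, as we do below, is the idea behind the diagrams of Shephard [13].

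We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_B$ for the indicator vector of a set $B$, and $e_i$ for the standard basis vectors. The Frobenius norm is $\|\cdot\|_F$. For real random variables, $\|\cdot\|_2$, $\|\cdot\|_4$ and $\|\cdot\|_6$ are the $L^2$, $L^4$ and $L^6$ norms.

We use the following consequence of Borell's lemma [1]; see [4, Section 2.4]. There is an absolute constant $c_0$ such that $\|\xi\|_6\le c_0\|\xi\|_2$ whenever $\xi$ is an affine function of a random vector with a log-concave density.

**Lemma 1** *Let $u_1,\dots,u_N$ positively span $\mathbb R^d$, where zero vectors are allowed, and let $\mathcal V=\{(u_i^Tz)_{i=1}^N: z\in\mathbb R^d\}$. There are a random point $x\in\mathbb R^d$ and a random vector $\chi\in\{0,1\}^N$ with exactly $N-d$ ones such that the slacks $s_i=1-u_i^Tx$ satisfy $s_i\ge0$ and $s_i\chi_i=s_i$. Moreover, with $\bar\chi=\chi-\mathbb E\chi$, the following hold for all $i$ and all $\omega\in\mathcal V$:*

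(a) $\mathbb E s_i=1$;

(b) $\mathbb E[(s_i-1)\,\omega^T\bar\chi]=\omega_i$;

(c) $\mathbb E\big[(s_i-1)\big((\omega^T\bar\chi)^2-\sum_l\omega_l^2\chi_l\big)\big]=0$;

(d) $\|\omega^T\bar\chi\|_6\le c_0(\|\omega\|+\|\omega^T\bar\chi\|_2)$.

*Proof* The convex hull of the $u_i$ has the origin in its interior. Label each of its vertices by one index, and triangulate its boundary without new vertices. Each $(d-1)$-simplex of the triangulation has an index set $I$ of size $d$ and lies in a facet. Hence there is a point $x_I$ with $u_i^Tx_I\le1$ for all $i$, and with equality for $i\in I$. The cones over these simplices tile $\mathbb R^d$.

Let $h$ be the support function of the polytope $\{x:u_i^Tx\le1\text{ for all }i\}$. If $g=\sum_{i\in I}t_iu_i$ with $t_i\ge0$, then $h(g)=g^Tx_I=\sum_{i\in I}t_i$.

Choose $g$ at random with density proportional to $e^{-h}$. Let $I$ be the index set of the cone containing $g$, let $x=x_I$, and let $\chi$ be the indicator of the complement of $I$. Given $I$, the coefficients $t_i$ are independent exponential variables with mean one. Since $x=\nabla h(g)$ almost surely, integration by parts gives
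$$\mathbb E[F(g)\,x]=\mathbb E\,\nabla F(g)\qquad\text{for every polynomial }F. \tag{2}$$
The choice $F=1$ gives (a).

Now let $\omega_i=u_i^Tz$ and $\xi=z^Tg-\mathbb E\,z^Tg$. Since $z^Tg=\sum_{l\in I}\omega_lt_l$,
$$\mathbb E[\xi\mid I]=-\omega^T\bar\chi,\qquad \mathbb E[\xi^2\mid I]=(\omega^T\bar\chi)^2+\|\omega\|^2-\sum_l\omega_l^2\chi_l. \tag{3}$$
Apply (2) with $F=\xi$ and with $F=\xi^2$, and take the inner product with $u_i$. This gives $\mathbb E[(1-s_i)\xi]=\omega_i$ and $\mathbb E[(1-s_i)\xi^2]=0$. Together with (3) and (a), these are (b) and (c).

Finally, $h$ is convex, so $g$ has a log-concave density. By Jensen's inequality, $\|\omega^T\bar\chi\|_6\le\|\xi\|_6\le c_0\|\xi\|_2$, and (3) gives (d). $\square$

From now on $D$ is a positive spanning set of $N=n+k$ unit vectors in $\mathbb R^n$, with $1\le k\le n$. Put
$$m=\frac nk,\qquad M=\frac Nk,\qquad q=\frac1M,\qquad \tau=\frac Nn=\frac Mm,\qquad \Gamma=\operatorname{cm}(D)^{-2}-\frac{n^2}{k}.$$
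We write $A\lesssim B$ if $A\le M^CB$ for some absolute constant $C$, and $O(B)$ for a quantity whose absolute value is $\lesssim B$. Since $M\ge2$, this notation also absorbs numerical factors.

Let $V$ be the $n\times N$ matrix with columns $v_i$. Let $\sigma_1^2,\dots,\sigma_n^2$, with $\sigma_j>0$, be the eigenvalues of $VV^T/\tau$. Their sum is $n$.

Let $E$ be a nonzero subspace of $\mathbb R^n$ spanned by eigenvectors of $VV^T$, and let $p$ be its codimension. The orthogonal projections of the $v_i$ onto $E$ positively span $E$, so Lemma 1 applies to them. The resulting point $x$ lies in $X\cap E$. Let $Q$ be the orthogonal projection of $\mathbb R^N$ onto $\mathcal V=V^TE$. Let $P=I-Q$, which has rank $k+p$. Define
$$\pi=\mathbb E\chi,\qquad a=Q\bar\chi,\qquad y=P\bar\chi,\qquad f=s-\mathbf 1-Ma.$$
Note that $f\in\mathcal V$, because $s-\mathbf 1=-V^Tx$.

Small eigenvalues and large eigenvalues would obstruct the estimate for $f$ in the next lemma. This is why we allow $E$ to be a proper subspace.

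**Lemma 2** *One has*
$$\Gamma\ \ge\ m\sum_{j=1}^n(\sigma_j-1)^2\ \ge\ 0. \tag{4}$$
*Suppose that $\Gamma<n/4$, and let $E$ be spanned by the eigenvectors with $\frac12\le\sigma_j\le2$. Then $p\le4\Gamma<n$, and*
$$\|\pi-q\mathbf 1\|^2+\mathbb E\|y\|^2+\mathbb E\|f\|^2\lesssim\Gamma. \tag{5}$$

*Proof* First let $E$ be any subspace as above, and use a basis of orthonormal eigenvectors as coordinates on it. Let $\Sigma$ be the diagonal matrix of the $\sigma_j$ belonging to $E$, and write $\sum_E$ for sums over these indices. There is a matrix $U$ with orthonormal columns such that
$$\mathbf 1-s=\sqrt\tau\,U\Sigma x,\qquad Q=UU^T.$$
Put $\alpha=-U^T\bar\chi$, so that $a=-U\alpha$. Lemma 1(b) says that $\mathbb E[(s-\mathbf 1)a^T]=Q$, which is equivalent to
$$\sqrt\tau\;\mathbb E[x\alpha^T]=\Sigma^{-1}. \tag{6}$$
Let $\rho=x-M\alpha/\sqrt\tau$. Expanding $\|\rho\|^2$ and using (6), we get
$$\mathbb E\|x\|^2=2m\operatorname{tr}\Sigma^{-1}-mM\,\mathbb E\|\alpha\|^2+\mathbb E\|\rho\|^2 .$$
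Since $\sum_i\pi_i=k+p$ and $Nq=k$,
$$\mathbb E\|\alpha\|^2=\sum_i\pi_i(1-\pi_i)-\mathbb E\|y\|^2=qn+(1-2q)p-\|\pi-q\mathbf 1\|^2-\mathbb E\|y\|^2 .$$
For $\sigma>0$ we have $2/\sigma+\sigma^2-3=(\sigma-1)^2(\sigma+2)/\sigma\ge(\sigma-1)^2$. Since $\sum_E\sigma_j^2\le n$, it follows that
$$2\operatorname{tr}\Sigma^{-1}\ge2n-3p+\textstyle\sum_E(\sigma_j-1)^2 .$$
Combining these relations with $\mathbb E\|x\|^2\le\operatorname{cm}(D)^{-2}=mn+\Gamma$ gives
$$\Gamma+m(M+1)p\ \ge\ m\textstyle\sum_E(\sigma_j-1)^2+mM\big(\|\pi-q\mathbf 1\|^2+\mathbb E\|y\|^2\big)+\mathbb E\|\rho\|^2. \tag{7}$$
The choice $E=\mathbb R^n$ proves (4).

Now take $E$ as in the statement. Every omitted index has $(\sigma_j-1)^2>1/4$, so (4) gives $p\le4\Gamma$. Hence every term on the right of (7) is $\lesssim\Gamma$. It remains to estimate
$$f=-U\big(\sqrt\tau\,\Sigma\rho+M(\Sigma-I)\alpha\big).$$
Let $\beta^2=\mathbb E\|(\Sigma-I)\alpha\|^2$. We use $M\alpha=\sqrt\tau(x-\rho)$, identity (6), and the bounds $\frac12\le\sigma_j\le2$. They give
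$$M\beta^2=\operatorname{tr}\big((\Sigma-I)^2\Sigma^{-1}\big)-\sqrt\tau\,\mathbb E\big[\rho^T(\Sigma-I)^2\alpha\big]\le2\textstyle\sum_E(\sigma_j-1)^2+\beta\sqrt{\tau\,\mathbb E\|\rho\|^2}.$$
Thus $\beta^2\lesssim\Gamma$, and therefore $\mathbb E\|f\|^2\lesssim\Gamma$. $\square$

For the next two lemmas assume that $\Gamma<n/4$, and keep this choice of $E$. We distribute the error (5) over the indices by setting
$$\eta_i=(\pi_i-q)^2+\mathbb Ey_i^2+\mathbb Ef_i^2,\qquad \gamma_i=\eta_i+\sum_lP_{il}^2\eta_l .$$
Since $\sum_iP_{il}^2=P_{ll}\le1$,
$$\sum_i\gamma_i\le2\sum_i\eta_i\lesssim\Gamma. \tag{8}$$

Suppose that $k$ divides $n$ and $D=W_{n,k}$. Then $P_{il}=q$ when $i$ and $l$ belong to the same simplex, and $P_{il}=0$ otherwise. The next lemma shows that a small $\gamma_i$ forces row $i$ of $P$ to have nearly this form.

**Lemma 3** *Suppose that $\gamma_i\le1$, and let $B_i=\{l:P_{il}>q/2\}$. Then*
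$$|P_{ii}-q|\lesssim\gamma_i^{1/2},\qquad \|Pe_i-q\mathbf 1_{B_i}\|^2\lesssim\gamma_i^{1/4}.$$

*Proof* Write $\gamma=\gamma_i$. From $a_i=\bar\chi_i-y_i$ we get $\|a_i\|_2\le2$. Then $s_i=1+Ma_i+f_i$ gives $\|s_i\|_2\lesssim1$. Lemma 1(d) with $\omega=Qe_i$ gives $\|a_i\|_6\lesssim1$, and so $\|y_i\|_6\lesssim1$. By the Cauchy–Schwarz inequality, $\|y_i\|_4^4\le\|y_i\|_2\|y_i\|_6^3\lesssim\gamma^{1/2}$. Therefore
$$|\mathbb E[s_iy_i]|\lesssim\gamma^{1/2},\qquad \mathbb E[s_iy_i^2]\lesssim\gamma^{1/4}. \tag{9}$$
The Cauchy–Schwarz inequality also gives
$$\sum_lP_{il}^2\,\eta_l^{1/2}\le\gamma^{1/2}. \tag{10}$$

Apply Lemma 1(a), and Lemma 1(b) with $\omega=Qe_l$. Since $\bar\chi_l=a_l+y_l$, we obtain for every $l$
$$\mathbb E[s_i\chi_l]=\pi_l+Q_{il}+\mathbb E[(s_i-1)y_l]=q+Q_{il}+O(\eta_l^{1/2}).$$
For $l=i$ the left side equals $1$, and this proves the first assertion. For $l\ne i$ we have $Q_{il}=-P_{il}$, and the left side is nonnegative. Hence
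$$|q-P_{il}|\le\mathbb E[s_i\chi_l]+O(\eta_l^{1/2})\qquad(l\ne i). \tag{11}$$

Next apply Lemma 1(c) with $\omega=Qe_i$:
$$\mathbb E\Big[s_i\Big(a_i^2-\sum_lQ_{il}^2\chi_l\Big)\Big]=\mathbb Ea_i^2-\sum_lQ_{il}^2\pi_l. \tag{12}$$
We have $\mathbb Ea_i^2=\pi_i(1-\pi_i)+O(\gamma^{1/2})$. By (10), we also have $\sum_lQ_{il}^2\pi_l=qQ_{ii}+O(\gamma^{1/2})$. Both expressions equal $q(1-q)+O(\gamma^{1/2})$, so the right side of (12) is $O(\gamma^{1/2})$.

Whenever $s_i\neq0$ we have $\chi_i=1$, and thus $a_i=1-\pi_i-y_i$. The left side of (12) is therefore
$$(1-\pi_i)^2-(1-P_{ii})^2-2(1-\pi_i)\,\mathbb E[s_iy_i]+\mathbb E[s_iy_i^2]-\sum_{l\ne i}P_{il}^2\,\mathbb E[s_i\chi_l].$$
By (9) and the first assertion, the last sum is $\lesssim\gamma^{1/4}$. Together with (10), (11) and the first assertion, this yields
$$\sum_lP_{il}^2\,|q-P_{il}|\lesssim\gamma^{1/4}.$$
If $l\notin B_i$, then $P_{il}^2\le2MP_{il}^2|q-P_{il}|$. If $l\in B_i$, then $(q-P_{il})^2\le|q-P_{il}|\le4M^2P_{il}^2|q-P_{il}|$. Summing over $l$ completes the proof. $\square$

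The last lemma assembles these rows into disjoint blocks. It also restores linear dependence on the error, by using that $\chi$ takes integer values. Let $P_D$ be the orthogonal projection onto $\ker V$. For a family $\mathcal B$ of disjoint index sets, let $P_{\mathcal B}$ be the orthogonal projection onto the span of the vectors $\mathbf 1_B$, $B\in\mathcal B$.

**Lemma 4** *There is an absolute constant $C_0\ge3$ with the following property. If $\Gamma<M^{-C_0}N$, then there are an integer $M_0$ with $|M_0-M|<1/4$ and a family $\mathcal B$ of $b$ disjoint subsets of $\{1,\dots,N\}$, each of size $M_0$, such that*
$$N-bM_0\lesssim\Gamma,\qquad |k-b|\lesssim\Gamma,\qquad \|P_D-P_{\mathcal B}\|_F^2\lesssim\Gamma .$$

*Proof* The hypothesis implies $\Gamma<n/4$. Put $\delta=M^{-C_1}$, where the absolute constant $C_1$ will be chosen large. By Lemma 3 there is a constant $C_2$, depending only on $C_1$, such that $\gamma_i\le M^{-C_2}$ implies
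$$\gamma_i\le\delta^2,\qquad |P_{ii}-q|\le\delta,\qquad \|Pe_i-q\mathbf 1_{B_i}\|\le\delta. \tag{13}$$
Call $i$ *good* if $\gamma_i\le M^{-C_2}$. By (8), the number of other indices is $\lesssim\Gamma$. We choose $C_0$ last, so large that a good index exists.

*The blocks.* Let $i$ and $j$ be good. Since $P_{ij}=(Pe_i)^T(Pe_j)$, it follows from (13) that $P_{ij}$ is within $3\delta$ of $q^2|B_i\cap B_j|$. It is also within $\delta$ of $q$ if $j\in B_i$, and within $\delta$ of $0$ otherwise. So $|B_i\cap B_j|$ is within $4M^2\delta$ of $M$ in the first case, and of $0$ in the second.

Take $C_1$ so large that $4M^2\delta<1/4$. Then $i\in B_i$ by (13). Hence the sets $B_i$ with $i$ good all have the same size $M_0$, with $|M_0-M|\le4M^2\delta$, and any two of them are equal or disjoint. Let $\mathcal B$ be the family of these sets. It covers every good index, so $N-bM_0\lesssim\Gamma$.

*A linear estimate for each block.* Fix $B=B_i$ with $i$ good. In this step the constants hidden in $\lesssim$ do not depend on $C_1$. Put
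$$\omega=Q\mathbf 1_B,\qquad Z=\omega^T\bar\chi,\qquad Y=\mathbf 1_B^Ty,\qquad \eta_B=\sum_{l\in B}\eta_l .$$
Since $\omega=Q(\mathbf 1_B-MPe_i)$, we have $\|\omega\|\le M\delta$. By the definition of $B_i$, we have $\eta_B\le4M^2\gamma_i\lesssim\delta^2$. Moreover, $\mathbb EY^2\le M_0\eta_B$ and $\mathbb E(\mathbf 1_B^Tf)^2\le M_0\eta_B$.

Because $f\in\mathcal V$, we have $\omega^T(s-\mathbf 1)=MZ+\mathbf 1_B^Tf$. Lemma 1(b) therefore gives
$$\|\omega\|^2=M\,\mathbb EZ^2+\mathbb E[(\mathbf 1_B^Tf)Z].$$
The last term has absolute value at most $\frac12(M_0\eta_B+\mathbb EZ^2)$. Consequently,
$$\mathbb EZ^2\lesssim\|\omega\|^2+\eta_B\lesssim\delta^2,\qquad \|\omega\|^2\lesssim\mathbb EZ^2+\eta_B. \tag{14}$$
Set $H=\|\omega\|^2+\mathbb EZ^2$. Lemma 1(d) and (14) give $\mathbb EZ^4\lesssim H^2\lesssim\delta^2H$.

The count $N_B=\sum_{l\in B}\chi_l$ is an integer, and $N_B-\mathbb EN_B=Z+Y$. Let $(Z',Y')$ be an independent copy of $(Z,Y)$. Then $Z-Z'$ is within $|Y-Y'|$ of an integer. Every real $t$ satisfies $t^2\le\operatorname{dist}(t,\mathbb Z)^2+4t^4$. Since $Z$ and $Y$ have mean zero, the choice $t=Z-Z'$ yields
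$$\mathbb EZ^2\le\mathbb EY^2+32\,\mathbb EZ^4 .$$
With (14), this shows that $H\lesssim\eta_B+\delta^2H$. For $C_1$ large the last term can be absorbed, and we obtain
$$\|Q\mathbf 1_B\|^2+\mathbb EZ^2\lesssim\eta_B. \tag{15}$$

Next let $t=|\mathbb EN_B-1|$. We have $\mathbb EN_B=M_0q+O(\delta)=1+O(\delta)$, so $t\le1/2$ for $C_1$ large. As $N_B$ is an integer, $\mathbb E(N_B-1)^2\ge\mathbb E|N_B-1|\ge t$. Hence $\operatorname{Var}N_B\ge t-t^2\ge t/2$, and (15) gives
$$|\mathbb EN_B-1|\le2\,\mathbb E(Z+Y)^2\lesssim\eta_B. \tag{16}$$
We now fix $C_1$, and with it $C_2$ and $C_0$.

*Summation.* The blocks are disjoint, so $\sum_B\eta_B\lesssim\Gamma$ by (8). The sum of all the $\pi_l$ is $k+p$, and the indices outside the blocks contribute $\lesssim\Gamma$ to it. Thus (16) gives $|k+p-b|\lesssim\Gamma$. Since $p\le4\Gamma$, also $|k-b|\lesssim\Gamma$. By (15),
$$\|P-P_{\mathcal B}\|_F^2=k+p-b+\frac2{M_0}\sum_{B\in\mathcal B}\|Q\mathbf 1_B\|^2\lesssim\Gamma .$$
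Finally, $\ker V$ is a subspace of codimension $p$ in the range of $P$. Therefore $\|P-P_D\|_F^2=p\le4\Gamma$, and the triangle inequality completes the proof. $\square$

## 3 Results

We begin with the bound on the cosine measure.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $1\le k\le n$, and let $r$ be the remainder of $n$ modulo $k$. Then every positive spanning set $D$ of size $n+k$ in $\mathbb R^n$ satisfies*
$$\operatorname{cm}(D)^{-2}\ \ge\ \frac{n^2}{k}+\Big(\frac k{n+k}\Big)^{C}\,\frac{r(k-r)}{k}.$$

*Proof* We must show that $r(k-r)/k\lesssim\Gamma$. This is clear if $\Gamma\ge M^{-C_0}N$. Otherwise Lemma 4 gives
$$|N-kM_0|\le(N-bM_0)+M_0|k-b|\lesssim\Gamma. \tag{17}$$
Since $N-kM_0\equiv r\pmod k$, the left side is at least $\min(r,k-r)$. This in turn is at least $r(k-r)/k$. $\square$

The set $W_{n,k}$ is a positive basis, and $\frac12\min(r,k-r)\le r(k-r)/k\le\min(r,k-r)$. Hence (1) and Theorem 1 give matching estimates when $k$ is proportional to $n$.

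**Corollary 1** *For every $\varepsilon\in(0,1]$ there is $c(\varepsilon)>0$ such that the following holds whenever $\varepsilon n\le k\le n$. Let $\mu$ be the supremum of the cosine measure over all positive spanning sets, or over all positive bases, of size $n+k$ in $\mathbb R^n$. Then*
$$c(\varepsilon)\min(r,k-r)\ \le\ \mu^{-2}-\frac{n^2}{k}\ \le\ \min(r,k-r).$$

We turn to the description of the sets that nearly attain the bound.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $1\le k\le n$, and let $D$ be a positive spanning set of unit vectors $v_1,\dots,v_{n+k}$ in $\mathbb R^n$. Then some orthogonal image of $W_{n,k}$ can be listed as $w_1,\dots,w_{n+k}$ so that*
$$\sum_{i=1}^{n+k}\|v_i-w_i\|^2\ \le\ \Big(\frac{n+k}{k}\Big)^{C}\Big(\operatorname{cm}(D)^{-2}-\frac{n^2}{k}\Big).$$

*Proof* The left side is always at most $4N$, so we may assume that $\Gamma<M^{-C_0}N$. Take $M_0$, $\mathcal B$ and $b$ from Lemma 4.

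Each simplex of $W_{n,k}$ has $\lfloor M\rfloor$ or $\lceil M\rceil$ vertices, and $M_0$ is one of these two numbers. Hence exactly $k-|N-kM_0|$ of the simplices have $M_0$ vertices. Put $b'=\min(b,\,k-|N-kM_0|)$. By Lemma 4 and (17), both $b-b'$ and $k-b'$ are $\lesssim\Gamma$.

Arrange the vectors of $W_{n,k}$ as the columns of a matrix $W$, in such a way that $b'$ of the simplices occupy index sets belonging to $\mathcal B$. The kernel of $W$ is spanned by the indicators of the $k$ simplices. Let $P_W$ be the orthogonal projection onto this kernel. Comparing $P_W$ and $P_{\mathcal B}$ with the projection associated with their $b'$ common blocks gives
$$\|P_W-P_{\mathcal B}\|_F\le\sqrt{k-b'}+\sqrt{b-b'}.$$
Together with Lemma 4, this shows that
$$\|P_D-P_W\|_F^2\lesssim\Gamma. \tag{18}$$

Let $U_D=V^T(VV^T)^{-1/2}$ and $U_W=W^T(WW^T)^{-1/2}$. These matrices have orthonormal columns, with $U_DU_D^T=I-P_D$ and $U_WU_W^T=I-P_W$. By (4),
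$$\|V-\sqrt\tau\,U_D^T\|_F^2=\tau\sum_j(\sigma_j-1)^2\lesssim\Gamma .$$
Applying (4) to $W_{n,k}$, and then using (1) and Theorem 1, we get in the same way
$$\|W-\sqrt\tau\,U_W^T\|_F^2\lesssim r(k-r)/k\lesssim\Gamma .$$

Let $c_1,\dots,c_n\in[0,1]$ be the singular values of $U_D^TU_W$. The singular value decomposition supplies an orthogonal $n\times n$ matrix $R$ such that
$$\|U_D^T-RU_W^T\|_F^2=2\sum_j(1-c_j)\le2\sum_j(1-c_j^2)=\|P_D-P_W\|_F^2 .$$
By (18), the two preceding estimates, and the triangle inequality, $\|V-RW\|_F^2\lesssim\Gamma$. Take the $w_i$ to be the columns of $RW$. $\square$

For $k=n$ the factor in Theorem 2 is an absolute constant, and $W_{n,n}$ is the regular cross-polytope.

**Corollary 2** *There is an absolute constant $K$ such that, in every dimension $n$, a positive spanning set $D$ of $2n$ unit vectors $v_i$ satisfies*
$$\operatorname{cm}(D)^{-2}\ \ge\ n+\frac1K\sum_{i=1}^{2n}\|v_i-w_i\|^2$$
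*for some orthonormal basis and its negatives, suitably listed as $w_1,\dots,w_{2n}$.*

Apart from the value of $K$, this cannot be improved, whether the excess is very small or comparable to $n$.

**Example** Let $0<\varepsilon\le1/2$ and $\kappa=\sqrt{1+\varepsilon^2}$. In $\mathbb R^3$ take the six unit vectors
$$(\pm e_1+\varepsilon e_3)/\kappa,\qquad(\pm e_2-\varepsilon e_3)/\kappa,\qquad\pm e_3 .$$
Their polytope is given by $|x_3|\le1$, $|x_1|\le\kappa-\varepsilon x_3$ and $|x_2|\le\kappa+\varepsilon x_3$. Its largest squared norm is $3+4\varepsilon^2$.

For $1\le j\le n/3$, place $j$ copies of this set in mutually orthogonal subspaces of $\mathbb R^n$. Add the coordinate vectors and their negatives in the remaining dimensions. The resulting set has $2n$ vectors and $\operatorname{cm}(D)^{-2}=n+4j\varepsilon^2$.

Each of the $4j$ tilted vectors $v$ satisfies $\|v+v'\|^2\ge4\varepsilon^2/\kappa^2$ for every other $v'\in D$. Any listing of a cross-polytope pairs each index $i$ with an index $i'$ such that $w_{i'}=-w_i$. Therefore
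$$\sum_i\|v_i-w_i\|^2\ge\frac14\sum_i\|v_i+v_{i'}\|^2\ge\frac{4j\varepsilon^2}{\kappa^2}\ge\frac45\big(\operatorname{cm}(D)^{-2}-n\big).$$

## 4 Discussion

When $n/k$ is bounded, the results give the order of the second term in the optimal value of $\operatorname{cm}(D)^{-2}$, and they show that nearly optimal sets resemble $W_{n,k}$. They do not determine the coefficient of that term. The conjecture of Böröczky and Wintsche asserts that the factor $(k/(n+k))^C$ in Theorem 1 can be replaced by $1$. Theorem 2 restricts any counterexample: its total squared distance from a copy of $W_{n,k}$ is at most $M^Cr(k-r)/k$. For bounded $n/k$ and bounded $r$, this distance is bounded independently of the dimension.

No attempt has been made to optimize the constants. The example shows that the linear dependence on the excess is correct for $k=n$. The proofs do not identify the best dependence on $n/k$ in Theorem 2.
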